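# THE PRICE OF NON-CONCAVITY IN AN INFINITE HORIZON FOREST MANAGEMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a multiple species forest whose smallest and largest maturity ages are $m$ and $n$. The benefit in period $t$ is a nondecreasing upper semicontinuous function of the harvest with values in $[0,\rho_t]$, where $\rho_t\to0$ and $\rho_{t+1}/\rho_t\to1$. Zaslavski proved that some program has a loss against the $T$-period optimum which tends to zero. We study the best coefficient of $\rho_T$ in an asymptotic bound for this loss. It equals $\lfloor n/2\rfloor$ if and only if $n\le 2m$, with or without concavity of the benefits. If $m=1$, it equals $n-1$ in general and $n(1-P_n)$ for concave benefits, where $P_n$ is the value of the classical secretary problem. For every forest, giving up concavity multiplies the coefficient by at most $e/(e-1)$, and this factor cannot be lowered.

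**AMS Subject Classification:** 49J99, 91B76.

**Keywords:** Forest management, infinite horizon, non-concave benefit, overtaking optimal program, sharp constant.

## 1 Introduction and the main results

When the total benefit over an infinite horizon diverges, programs are commonly compared through their partial sums [5, 16]. Mitra and Wan [9] used this approach in forestry. Models in which only mature trees may be cut were studied in [13] for one species and in [3, 11] for several species with concave benefits. Zaslavski [17] proved an existence theorem for the multiple species model with time-dependent, non-concave benefits which tend to zero; see also [18]. Our purpose is to find how far the estimate behind this theorem can be improved, and how much of it is due to the absence of concavity.

We use the model of [17, Section 4] with total area $1$. The species $i\in I=\{1,\dots,k\}$ have maturity ages $n_i\ge1$. Put
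$$m=\min_{i\in I}n_i,\qquad n=\max_{i\in I}n_i .$$
The state space $\Delta$ consists of the nonnegative vectors $x=(x_i^j)$, $i\in I$, $1\le j\le n_i+1$, whose coordinates sum to $1$. Here $x_i^j$ is the area under species $i$ of age $j$, and $j=n_i+1$ stands for over-mature trees.

By a *program from* $y\in\Delta$ we mean a sequence $x=\{x(t)\}_{t=0}^\infty\subset\Delta$ with $x(0)=y$ such that, for all $t\ge0$ and $i\in I$,
$$x_i^{j+1}(t+1)=x_i^j(t),\quad 1\le j<n_i,$$
$$u_i(t):=x_i^{n_i+1}(t)+x_i^{n_i}(t)-x_i^{n_i+1}(t+1)\ge0 .$$
The vectors $u(t)$ form the *harvest sequence* of $x$. They belong to $\Delta_0=\{u\in R^k_+:\sum_i u_i\le1\}$.

Let $w_t:\Delta_0\to R^1$, $t\ge0$, be bounded and upper semicontinuous. Denote by $U(y,T)$ the maximum of $\sum_{t=0}^{T-1}w_t(u(t))$ over all programs from $y$. The *loss* of a program $x$ from $y$ with harvest sequence $u$ is
$$D(x,T)=U(y,T)-\sum_{t=0}^{T-1}w_t(u(t))\ge0 .$$
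The program $x$ is *overtaking optimal* if the harvest sequence $\tilde u$ of any program from $y$ satisfies
$$\limsup_{T\to\infty}\sum_{t=0}^{T-1}[w_t(\tilde u(t))-w_t(u(t))]\le0 .$$

By [17, Theorem 4.2 and Corollary 4.3], if $\sup|w_t|\to0$, then from every $y$ there is an overtaking optimal program $x$ with $D(x,T)\to0$. The proof steers one state to another in $\bar L=\sum_i(n_i+1)+n+1$ periods and gives
$$D(x,T)\le2\sum_{t=T}^{T+\bar L-1}\sup|w_t| . \tag{1.1}$$
Schochetman and Smith [14] had earlier derived overtaking optimality from reachability in bounded time in a general setting. We know of no earlier sharp estimate of the loss in the forest model.

Fix $y\in\Delta$ and positive numbers $\rho_t$ such that
$$\lim_{t\to\infty}\rho_t=0,\qquad\lim_{t\to\infty}\rho_{t+1}/\rho_t=1 . \tag{1.2}$$
For instance, one may take $\rho_t=1/(t+1)$. Let $\mathcal M$ be the set of all sequences $\{w_t\}_{t=0}^\infty$ of upper semicontinuous functions $w_t:\Delta_0\to[0,\rho_t]$ which are nondecreasing in each coordinate. Put
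$$C=\sup_{\{w_t\}\in\mathcal M}\ \inf_x\ \limsup_{T\to\infty}\frac{D(x,T)}{\rho_T}, \tag{1.3}$$
where $x$ ranges over the programs from $y$. Define $C_c$ in the same way, requiring in addition that every $w_t$ be concave. Applying (1.1) to $w_t-\rho_t/2$ we get $C_c\le C\le\bar L$.

All the results below hold for every $y\in\Delta$ and every sequence satisfying (1.2).

**Theorem 1.1.** *If $n\le2m$, then $C=C_c=\lfloor n/2\rfloor$. If $n>2m$, then $C\ge C_c>\lfloor n/2\rfloor$.*

For a natural number $N$ put
$$\gamma(N)=\max\Big\{\sum_{l=1}^{N-1}c_l:\ c_l\in[0,1],\ \sum_{l=1}^{N-1}\frac{c_l}{l}\le1\Big\}. \tag{1.4}$$
Lemma 2.3 shows that, for $N\ge2$,
$$\gamma(N)=N(1-P_N),\qquad P_N=\max_{1\le a\le N-1}\ \frac aN\sum_{l=a}^{N-1}\frac1l . \tag{1.5}$$
The number $P_N$ is the optimal probability of success in the secretary problem with $N$ candidates [4, 6].

**Theorem 1.2.** *If $m=1$, then $C=n-1$ and $C_c=\gamma(n)$.*

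**Theorem 1.3.** *If $n\ge2m$, then*
$$(1-e^{-1})(n-m)\le C_c\le\gamma(n)\le(1-e^{-1})n,\qquad C\le n-m .$$

**Corollary 1.4.** *For every forest,*
$$C\le\frac e{e-1}\,C_c .$$
*No smaller factor is valid for all forests, even for all forests with two species.*

The last theorem tells when concavity matters if the maturity ages are far apart.

**Theorem 1.5.** *For every forest,*
$$C\le\gamma(n)+n\,\frac{1+\sqrt{\ln m}}{\sqrt m}. \tag{1.6}$$
*Along any sequence of forests with $m$ fixed and $n\to\infty$,*
$$\liminf C/n\ge1-(1-1/m)^m . \tag{1.7}$$
*Along any sequence of forests with $m/n\to0$ we have $C_c/n\to1-e^{-1}$, while $C/n\to1-e^{-1}$ if and only if $m\to\infty$.*

**Example.** For two species with maturity ages $30$ and $50$, (1.1) gives $C\le133$, whereas $C=C_c=25$. If the first species is replaced by an annual crop, then $C=49$ and $C_c\approx31.3$.

We do not determine the exact values of $C$ and $C_c$ when $1<m<n/2$. The benefits in our lower bounds change their shape with $t$, as [17] allows. For the subclass $w_t=\rho_tw$ we claim only the upper bounds.

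The benefits depend on the harvests alone, so we join two harvest sequences instead of steering one state to another. Section 2 shows how much has to be deleted for this purpose. The upper and lower bounds are obtained in Sections 3 and 4 and are combined in Section 5.

## 2 Auxiliary results

For a sequence of vectors $u(t)\in R^k_+$ put
$$\Lambda(u,\tau)=\sum_{i\in I}\ \sum_{t=\tau+1}^{\tau+n_i}u_i(t).$$
This is the area which has to be committed, at the end of period $\tau$, to later harvests. The view of land as a resource released after a delay is that of [3]. Put also
$$Y_i=\sum_{j=1}^{n_i+1}y_i^j,\qquad Y_i(t)=\sum_{j=\max\{1,n_i-t\}}^{n_i+1}y_i^j .$$

**Lemma 2.1.** *Let $u(t)\in R^k_+$, $t\ge0$, and $H_i(t)=\sum_{r=0}^tu_i(r)$. Then $u$ is the harvest sequence of a program from $y$ if and only if*
$$H_i(t)\le Y_i(t),\quad i\in I,\ 0\le t<n_i, \tag{2.1}$$
$$\sum_{i\in I}\big[\max\{Y_i,H_i(\tau+n_i)\}-H_i(\tau)\big]\le1,\quad\tau\ge0 . \tag{2.2}$$
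*In particular, every harvest sequence satisfies $\Lambda(u,\tau)\le1$ for all $\tau\ge0$.*

*Proof.* For a program, let $Z_i(\tau)=\sum_{r=0}^\tau x_i^1(r+1)$ be the area planted with species $i$ up to period $\tau$, with $Z_i(\tau)=0$ for $\tau<0$. The coordinates $x_i^j(t)$, $j\le n_i$, are determined by $y$ and $Z$, and
$$x_i^{n_i+1}(t+1)=Y_i(t)+Z_i(t-n_i)-H_i(t).$$
The total area is conserved exactly when the areas planted and harvested in each period are equal.

Note that $Y_i(t)=Y_i$ for $t\ge n_i$, and put $b_i(\tau)=\max\{Y_i,H_i(\tau+n_i)\}-Y_i$. It follows that $u$ is a harvest sequence if and only if (2.1) holds and there is a coordinatewise nondecreasing sequence $Z(\tau)\in R^k_+$ such that
$$Z(\tau)\ge b(\tau),\qquad\sum_iZ_i(\tau)=\sum_iH_i(\tau),\qquad\tau\ge0 . \tag{2.3}$$
Since $\sum_iY_i=1$, condition (2.2) says that $\sum_ib_i(\tau)\le\sum_iH_i(\tau)$. It is therefore necessary.

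Conversely, assume (2.2). The polygonal line through $0,b(0),b(1),\dots$ is coordinatewise nondecreasing. If it is bounded, add its limit point and a ray from that point in a positive coordinate direction. Let $Z(\tau)$ be the point of this line whose coordinates sum to $\sum_iH_i(\tau)$. Then $Z$ is nondecreasing and satisfies (2.3). □

**Lemma 2.2.** *Let $u$ be the harvest sequence of a program from $y$ and let $t_0\ge n$. Assume that $d(t)\in R^k_+$, $t\ge0$, satisfy*
$$d(t)=u(t)\ \text{ for }t<t_0+n,\qquad\Lambda(d,\tau)\le1\ \text{ for }\tau\ge t_0 .$$
*Then some program from $y$ has a harvest sequence $\tilde u$ with $\tilde u(t_0)\ge d(t_0)$ and $\tilde u(t)=d(t)$ for all $t\ne t_0$.*

*Proof.* Let $H_i$ be the partial sums of $d_i$. Put
$$\lambda_i=\max\{0,\ Y_i-H_i(t_0+n_i-1)\},\qquad\tilde u(t_0)=d(t_0)+\lambda,$$
and $\tilde u(t)=d(t)$ for $t\neq t_0$. Let $\tilde H_i$ be the partial sums of $\tilde u_i$. Condition (2.1) holds for $\tilde u$ because $t_0\ge n$.

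Let $\tau<t_0$. Then $\tilde H_i(\tau)=H_i(\tau)$ and
$$\max\{Y_i,\tilde H_i(\tau+n_i)\}=\max\{Y_i,H_i(\tau+n_i)\},$$
since both sides equal $Y_i$ when $\lambda_i>0$. As $\tau+n_i<t_0+n$, the left-hand side of (2.2) is the same for $\tilde u$ and $u$.

If $\tau\ge t_0$, then $\tilde H_i(\tau+n_i)\ge Y_i$, and the left-hand side of (2.2) for $\tilde u$ equals $\Lambda(d,\tau)\le1$. Lemma 2.1 completes the proof. □

**Lemma 2.3.** *Let $N\ge2$. Then (1.5) holds, every maximizer in (1.4) satisfies $\sum_lc_l/l=1$, and*
$$(1-e^{-1})(N-1)\le\gamma(N)\le(1-e^{-1})N . \tag{2.4}$$
*Moreover, $\gamma(N)\ge N/2$, with strict inequality for $N\ge4$.*

*Proof.* By linear programming duality,
$$\gamma(N)=\min_{a\ge0}\Big[a+\sum_{l=1}^{N-1}\max\{0,1-a/l\}\Big].$$
The expression in brackets is piecewise linear with breaks at integers, nonincreasing on $[0,1]$ and increasing for $a\ge N-1$. At an integer $a\in[1,N-1]$ it equals $N-a\sum_{l=a}^{N-1}1/l$. This gives (1.5). If $\sum_lc_l/l<1$, then $c_1$ can be increased, so $c$ is not a maximizer.

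Let $c$ be a maximizer and put $c(s)=c_l$ on $[l,l+1)$. Since $0\le c(s)\le1$ and $1/s$ decreases,
$$1\ge\int_1^N\frac{c(s)}s\,ds\ge\int_{N-\gamma(N)}^N\frac{ds}s .$$
This is the upper bound in (2.4). For the lower bound let $c_l$ be the length of $[l-1,l]\cap[(N-1)/e,N-1]$.

Finally, $\gamma(2)=1$, $\gamma(3)=3/2$, $\gamma(4)=13/6$, and $(1-e^{-1})(N-1)>N/2$ for $N\ge5$. □

From now on the indices $j,l,\sigma$ belong to $\{1,\dots,n-1\}$. Consider nonnegative numbers $p_j(\sigma)$, $j\le\sigma$, and $q_l$. Write $p_j=p_j(j)$ and assume the following properties.

(P1) $p_j(\sigma)$ is nonincreasing in $\sigma$, and $p_j(\sigma)=p_j$ if $\sigma\le j+m-1$.

(P2) $\sum_{j\le\sigma}p_j(\sigma)\le1$ for every $\sigma$, and $\sum_lq_l\le1$.

A collection of numbers $\alpha_j,\beta_l\in[0,1]$ is called a *reduction* if
$$\sum_{j\le\sigma}\alpha_jp_j(\sigma)+\sum_{l\ge\sigma}\beta_lq_l\le1\quad\text{for every }\sigma . \tag{2.5}$$
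Its *cost* is $\sum_j(1-\alpha_j)+\sum_l(1-\beta_l)$. It is *integral* if all $\alpha_j,\beta_l\in\{0,1\}$.

**Lemma 2.4.** *Assume (P1) and (P2). Then there exist:*

1. *an integral reduction of cost at most $\max\{\lfloor n/2\rfloor,n-m\}$;*
2. *a reduction of cost at most $\gamma(n)$;*
3. *an integral reduction of cost at most $\gamma(n)+n(1+\sqrt{\ln m})/\sqrt m$.*

*Proof.* 1. Put $\nu=\min\{n,2m\}$, $h=\lfloor\nu/2\rfloor$ and $g=\nu-h$. Then $g\le m$ and $g\le h+1$. Set $\beta_l=0$ for $l\ge\nu$. Pair each $j\le h$ with $l=j+g-1$, so that the paired indices $l$ are $g,\dots,\nu-1$. In each pair set $\alpha_j=0$ if $q_l\le p_j$, and $\beta_l=0$ otherwise. Let all the remaining coefficients equal $1$. The cost is
$$n-\nu+h=\max\{\lfloor n/2\rfloor,n-m\}.$$

Let $\sigma\le h$. Each $j\le\sigma$ with $\alpha_j=1$ has a partner $l$ with $\beta_l=0$ and $p_j(\sigma)\le p_j<q_l$. Hence the left-hand side of (2.5) is at most $\sum_lq_l\le1$.

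Let $\sigma>h$, so that $\sigma\ge g$. Each $l\ge\sigma$ with $\beta_l=1$ has a partner $j$ with $\alpha_j=0$ and $j<\sigma\le l\le j+m-1$. By (P1), $q_l\le p_j=p_j(\sigma)$. Hence the left-hand side of (2.5) is at most $\sum_{j\le\sigma}p_j(\sigma)\le1$.

2\. Set $\beta_l=1$ if $lq_l\le1$, and $\beta_l=0$ otherwise. Put
$$r(\sigma)=\sum_{l\ge\sigma}\beta_lq_l,\qquad\alpha_j=1-r(j).$$
For $j\le\sigma$ we have $\alpha_j\le1-r(\sigma)$, so (2.5) follows from (P2). By (1.4), the cost is
$$\sum_jr(j)+\sum_l(1-\beta_l)=\sum_l\min\{1,lq_l\}\le\gamma(n). \tag{2.6}$$

3\. We use randomized rounding [12] followed by an alteration [15], as was done for intervals in [2]. In view of assertion 1 we may assume that $m\ge2$. Keep $\beta_l$ and $r$ from assertion 2 and put
$$\delta=\frac14\sqrt{\frac{\ln m}m},\qquad\theta_j=\max\{0,\ 1-r(j)-\delta-m\delta p_j\}.$$
Let $\zeta_j\in\{0,1\}$ be independent random variables with means $\theta_j$, and let $X_\sigma=\sum_{j\le\sigma}\zeta_jp_j(\sigma)$. Set $\alpha_j=\zeta_j$ if $X_j\le1-r(j)$, and $\alpha_j=0$ otherwise.

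This is always a reduction. Indeed, if $j$ is the largest index not exceeding $\sigma$ with $\alpha_j=1$, then by (P1) the first sum in (2.5) is at most $X_j\le1-r(j)\le1-r(\sigma)$. If there is no such index, that sum is zero.

Fix $\sigma$ and put $V=\sum\{p_j(\sigma)^2:\ j\le\sigma,\ \theta_j>0\}$. If $V=0$, then $X_\sigma=0$ almost surely. If $V>0$, then $1-r(\sigma)-\delta>0$, and (P1), (P2) give
$$\mathbb EX_\sigma\le1-r(\sigma)-\delta-m\delta V .$$
Hoeffding's inequality [7, Theorem 2] states that a sum of independent variables, whose ranges have squared lengths adding up to $V$, exceeds its mean by $s>0$ with probability at most $\exp(-2s^2/V)$. Since $(1+mV)^2\ge4mV$, in both cases
$$\mathbb P\{X_\sigma>1-r(\sigma)\}\le\exp(-8m\delta^2)=m^{-1/2}.$$

By (P1) and (P2), a sum of at most $m$ consecutive numbers $p_j$ does not exceed $1$. Thus $\sum_jp_j\le\lceil(n-1)/m\rceil\le2n/m$. Together with (2.6) this shows that the expected cost is at most
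$$\gamma(n)+n\delta+m\delta\sum_jp_j+nm^{-1/2}\le\gamma(n)+3n\delta+nm^{-1/2}.$$
Some outcome has at most this cost. Lemma 2.4 is proved. □

## 3 An upper bound for the loss

**Proposition 3.1.** *Let $\{w_t\}\in\mathcal M$ and let $x$ be an overtaking optimal program from $y$. Let $K$ be the bound in assertion 1 or 3 of Lemma 2.4. If all $w_t$ are concave, one may also take $K=\gamma(n)$. Then*
$$D(x,T)\le K\max_{|t-T|<n}\rho_t\quad\text{for all }T\ge3n . \tag{3.1}$$

*Proof.* Let $v$ be the harvest sequence of $x$, and let $u$ be that of a program attaining $U(y,T)$. Put
$$p_j(\sigma)=\sum_{i:\ n_i\ge\sigma-j+1}u_i(T-j),\qquad q_l=\sum_{i:\ n_i\ge n+1-l}v_i(T+n-1-l).$$
Property (P1) is clear. Property (P2) follows from Lemma 2.1, because
$$\sum_{j\le\sigma}p_j(\sigma)\le\Lambda(u,T-1-\sigma),\qquad\sum_lq_l\le\Lambda(v,T-2).$$

Take the reduction of cost at most $K$ provided by Lemma 2.4. Define
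$$d(T-j)=\alpha_ju(T-j),\qquad d(T+n-1-l)=\beta_lv(T+n-1-l),$$
$$d(t)=u(t)\ \text{ for }t\le T-n,\qquad d(t)=v(t)\ \text{ for }t\ge T+n-1 .$$

We have $\Lambda(d,\tau)\le\Lambda(u,\tau)$ for $0\le\tau\le T-1-n$, and $\Lambda(d,\tau)\le\Lambda(v,\tau)$ for $\tau\ge T-1$. Every other $\tau\ge0$ has the form $T-1-\sigma$. The term $d_i(T+n-1-l)$ occurs in $\Lambda(d,T-1-\sigma)$ only if $n_i\ge n+\sigma-l$, which implies $l\ge\sigma$ and $n_i\ge n+1-l$. Therefore $\Lambda(d,T-1-\sigma)$ does not exceed the left-hand side of (2.5). Thus $\Lambda(d,\tau)\le1$ for all $\tau\ge0$.

Lemma 2.2 with $t_0=T-2n$ gives a harvest sequence $\tilde u$. By monotonicity, $w_t(\tilde u(t))\ge w_t(d(t))$ for all $t$. For $z\in\Delta_0$ the inequality
$$w_t(\theta z)\ge w_t(z)-(1-\theta)\rho_t$$
holds if $\theta\in\{0,1\}$, and it holds for all $\theta\in[0,1]$ if $w_t$ is concave. Consequently, for every $T'\ge T+n$,
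$$\sum_{t=0}^{T'-1}[w_t(\tilde u(t))-w_t(v(t))]\ge D(x,T)-K\max_{|t-T|<n}\rho_t .$$
Since $x$ is overtaking optimal, the right-hand side is not positive. □

**Remark.** Monotonicity was used only in period $T-2n$. Without it, (3.1) holds with $\rho_{T-2n}$ added on the right. Thus our upper bounds for the two coefficients in terms of $m$ and $n$ increase by at most $1$ if non-monotone benefits are admitted, as they are in [17].

## 4 Lower bounds for the loss

In this section $n\ge2$. A sequence $d(t)\in R^k_+$, indexed by all integers, is called a *block* if $d(t)=0$ for $|t|\ge n$ and $\Lambda(d,\tau)\le1$ for all integers $\tau$. The terms of a block belong to $\Delta_0$. Given nondecreasing upper semicontinuous functions $f_t:\Delta_0\to[0,1]$, $|t|<n$, put
$$A(d)=\sum_{t=1-n}^{-1}f_t(d(t)),\qquad B(d)=\sum_{t=0}^{n-1}f_t(d(t)).$$
In the constructions below, every $f_t$ which is not specified is zero.

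**Lemma 4.1.** *Let $M,E\ge0$. Assume that $A(d)+B(d)\le M$ for every block $d$, and that blocks $d^-,d^+$ satisfy*
$$A(d^-)\ge M-E,\qquad A(d^+)+B(d^+)\ge M-E .$$
*Then for every $\varepsilon\in(0,1)$,*
$$C\ge(1-\varepsilon)\big(B(d^+)-E/\varepsilon\big).$$
*In particular, $C\ge B(d^+)$ if $E=0$. If all $f_t$ are concave, the same inequalities hold for $C_c$.*

*Proof.* For $r=1,2,\dots$ put $T_r=4nr$ and $\mu_r=\min\{\rho_t:|t-T_r|<n\}$. By (1.2), $\mu_r/\rho_{T_r}\to1$. Define
$$w_{T_r+t}=(1-\varepsilon)\mu_rf_t\quad(-n<t<0),\qquad w_{T_r+t}=\mu_rf_t\quad(0\le t<n),$$
and let all other $w_t$ vanish. Then $\{w_t\}\in\mathcal M$, and the $w_t$ are concave if the $f_t$ are.

By Lemma 2.1, a program with harvest sequence $u$ determines blocks $d_r$ by $d_r(t)=u(T_r+t)$, $|t|<n$. Conversely, every sequence of blocks arises from a program from $y$. Indeed, two different blocks, shifted to the periods $T_r$, never contribute to the same sum $\Lambda(\cdot,\tau)$. Hence Lemma 2.2 applies with $t_0=n$ and the zero harvest sequence.

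Let $x$ be a program from $y$ with $\limsup_TD(x,T)/\rho_T<\infty$, and let $d_r$ be its blocks. Then $D(x,T)\to0$. It follows that, for every $r$,
$$(1-\varepsilon)A(d_r)+B(d_r)\ge(1-\varepsilon)A(d^+)+B(d^+). \tag{4.1}$$
Otherwise, replacing $d_r$ by $d^+$ would show that $D(x,T)$ is bounded away from zero for $T\ge T_r+n$.

The left-hand side of (4.1) is at most $M-\varepsilon A(d_r)$, and the right-hand side is at least $(1-\varepsilon)(M-E)+\varepsilon B(d^+)$. Hence
$$A(d^-)-A(d_r)\ge M-E-A(d_r)\ge B(d^+)-E/\varepsilon .$$
Replacing $d_r$ by $d^-$ we obtain
$$D(x,T_r)\ge(1-\varepsilon)\mu_r\big(B(d^+)-E/\varepsilon\big).$$
It remains to divide by $\rho_{T_r}$ and let $r\to\infty$. □

Choose species $i_-,i_+\in I$ with maturity ages $m$ and $n$, respectively.

**Proposition 4.2.** *$C_c\ge\lfloor n/2\rfloor$.*

*Proof.* Put $h=\lfloor n/2\rfloor$ and $f_t(u)=\min\{1,hu_{i_+}\}$ for $-h\le t<h$. Since $2h\le n$, every block satisfies $A(d)+B(d)\le h\Lambda(d,-h-1)\le h$. Let $d^-$ harvest the area $1/h$ of species $i_+$ in each of the periods $-h,\dots,-1$, and let $d^+$ do so in the periods $0,\dots,h-1$. Lemma 4.1 applies with $M=h$ and $E=0$. □

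For a block $d$ write $\xi_j=d_{i_-}(-j)$ and $\eta_l=d_{i_+}(n-1-l)$. The inequality $\Lambda(d,-1-\sigma)\le1$ implies
$$\sum_{\sigma-m<j\le\sigma}\xi_j+\sum_{l\ge\sigma}\eta_l\le1,\qquad\sigma=1,\dots,n-1 . \tag{4.2}$$
Conversely, nonnegative numbers satisfying (4.2) define a block $d=(\xi,\eta)$ whose other coordinates vanish. Indeed, $\Lambda(d,\tau)$ is at most $\Lambda(d,-2)$ for $\tau>-2$, and at most $\Lambda(d,-n)$ for $\tau<-n$.

In the next lemma $\pi(\sigma)$ plays the role of a rent for land. Each harvest is paid the rent of the land it uses, up to the limit $1$.

**Lemma 4.3.** *Let $\pi(\sigma),p_j,q_l$ be nonnegative numbers with $\sum_lq_l=1$. Put*
$$\Pi(l)=\sum_{\sigma\le l}\pi(\sigma),\qquad a_j=\sum_{j\le\sigma<j+m}\pi(\sigma),\qquad p_j'=\sum_{\substack{l<j\\ l\equiv j-1\ (\mathrm{mod}\ m)}}q_l .$$
*Assume that $\sum_{\sigma-m<j\le\sigma}p_j\le1$ for all $\sigma$, with equality whenever $\pi(\sigma)>0$, and that*
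$$a_jp_j\le1,\qquad a_jp'_j\le1,\qquad\Pi(l)q_l\le1\quad\text{for all }j,l . \tag{4.3}$$
*Then $C_c\ge\sum_l\Pi(l)q_l$.*

*Proof.* Consider the concave functions
$$f_{-j}(u)=\min\{1,a_ju_{i_-}\},\qquad f_{n-1-l}(u)=\min\{1,\Pi(l)u_{i_+}\},$$
and put $M=\sum_\sigma\pi(\sigma)$. Multiplying (4.2) by $\pi(\sigma)$ and summing, we get for every block
$$A(d)+B(d)\le\sum_ja_j\xi_j+\sum_l\Pi(l)\eta_l\le M . \tag{4.4}$$

Let $d^-=(p,0)$ and $d^+=(p',q)$. Each $q_l$ with $l<\sigma$ occurs in exactly one $p'_j$ with $\sigma-m<j\le\sigma$, and no other $q_l$ occurs in these numbers. Hence $d^+$ satisfies (4.2) with equality for all $\sigma$. The block $d^-$ does so whenever $\pi(\sigma)>0$. By (4.3), both inequalities in (4.4) are therefore equalities for $d^-$ and $d^+$. Since $B(d^-)=0$ and $B(d^+)=\sum_l\Pi(l)q_l$, Lemma 4.1 with $E=0$ gives the result. □

**Proposition 4.4.** *Let $n\ge2m$. For $s=0,\dots,m-1$ let $N_s$ be the number of integers in $[0,n-1]$ congruent to $s$ modulo $m$. Then*
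$$C_c\ge\sum_{s=0}^{m-1}\gamma(N_s).$$

*Proof.* We have $N_s\ge2$. Let $c_{s,\kappa}$, $1\le\kappa<N_s$, be a maximizer in (1.4) for $N=N_s$. Set $\pi(\sigma)=m$ if $m$ divides $\sigma$, and $\pi(\sigma)=0$ otherwise. Put
$$p_j=\frac1m,\qquad q_l=0\ \text{ for }l<m,\qquad q_{\kappa m+s}=\frac{c_{s,\kappa}}{\kappa m}.$$
By Lemma 2.3, the numbers $q_l$ in each residue class sum to $1/m$. Thus $\sum_lq_l=1$ and $p'_j\le1/m$. Also $a_j\le m$ and $\Pi(\kappa m+s)q_{\kappa m+s}=c_{s,\kappa}\le1$. Lemma 4.3 applies. □

**Proposition 4.5.** *If $n$ is even and $2m<n\le3m$, then $C_c\ge n/2+(n-2m)/12$.*

*Proof.* Put $h=n/2$ and $g=h-m$, so that $1\le g\le m/2$. Set $\pi(\sigma)=h/2$ for $\sigma\in\{m,h,h+m\}$, and $\pi(\sigma)=0$ otherwise. Let $p_j=2/h$ if $j$ is congruent modulo $m$ to one of $1,\dots,g$, and $p_j=1/h$ otherwise. Any $m$ consecutive numbers $p_j$ sum to $1$. Put
$$q_l=\begin{cases}0,&l<m,\\ 1/(3h),&m\le l<h,\\ 1/h,&h\le l<h+m,\\ 2/(3h),&h+m\le l<n.\end{cases}$$
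The last three ranges contain $g$, $m$ and $g$ indices, so $\sum_lq_l=1$. On these ranges $\Pi(l)q_l$ equals $1/6$, $1$ and $1$, respectively.

If $g<j\le m$, then $a_j=h$, $p_j=1/h$ and $p'_j=0$. For every other $j$ we have $a_j\le h/2$ and $p_j\le2/h$. We also have $p'_j\le2/h$, because $[m,n-1]$ contains at most two integers of each residue class. Thus (4.3) holds, and Lemma 4.3 gives $C_c\ge h+g/6$. □

The two remaining constructions use non-concave benefits.

**Proposition 4.6.** *If $m=1$, then $C\ge n-1$.*

*Proof.* Put
$$f_{-j}(u)=\max\{0,\ 1-n(1-u_{i_-})\},\qquad f_{n-1-l}(u)=\min\{1,nu_{i_+}\}.$$
By (4.2), every block satisfies $\xi_j+\eta_j\le1$. Therefore
$$f_{-j}(d(-j))+f_{n-1-j}(d(n-1-j))\le1$$
for each $j$, and $A(d)+B(d)\le n-1$. Let $d^-$ have $\xi_j=1$, $\eta_l=0$, and let $d^+$ have $\xi_j=0$, $\eta_l=1/n$, for all $j,l$. Lemma 4.1 applies with $M=B(d^+)=n-1$ and $E=0$. □

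**Proposition 4.7.** *Inequality (1.7) holds along any sequence of forests with $m$ fixed and $n\to\infty$.*

*Proof.* We use a geometric partition, like those in tight examples for the greedy algorithm [10]. Put
$$L_0=n-1,\qquad L_g=\lfloor(1-1/m)L_{g-1}\rfloor,\quad g=1,\dots,m .$$
For large $n$ we have $L_0>L_1>\dots>L_m\ge0$. Let $G_g=\{l:L_g<l\le L_{g-1}\}$. For $l\in G_g$ put
$$q_l=\frac1{m(L_{g-1}-L_g)},\qquad f_{n-1-l}(u)=L_{g-1}\min\{u_{i_+},q_l\}\le1 .$$
Put $q_l=0$ for $l\le L_m$. For every $j$ let $f_{-j}(u)=1$ if $u_{i_-}\ge1/m$, and $f_{-j}(u)=0$ otherwise.

We show that every block $d$ satisfies
$$A(d)+B(d)\le n-1+m . \tag{4.5}$$
Place the mass $\min\{\eta_l,q_l\}$ at each index $l$. The total mass is at most $1$. Going downwards from $l=n-1$, cut it into consecutive portions of size $1/m$. The mass at one index may be split, and the last portion may be smaller. There are at most $m$ portions. Let $\sigma_r$ be the largest index carrying a positive part of the $r$th portion.

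Suppose that $\sigma_r\in G_g$. The part of this portion lying in $G_g$ has mass at most $(\sigma_r-L_g)/(m(L_{g-1}-L_g))$ and is paid at the rate $L_{g-1}$. The rest is paid at rates not exceeding $L_g$. So the portion contributes at most $L_g/m+(\sigma_r-L_g)/m$ to $B(d)$, and
$$B(d)\le\sum_r\sigma_r/m . \tag{4.6}$$

For a natural number $\kappa$ with $\kappa m\le n-1$, let $R_\kappa$ be the number of portions with $\sigma_r\ge\kappa m$. Then $\sum_{l\ge\kappa m}\eta_l>(R_\kappa-1)/m$. By (4.2) with $\sigma=\kappa m$, at most $m-R_\kappa$ of the indices $j\in((\kappa-1)m,\kappa m]$ satisfy $\xi_j\ge1/m$. Hence
$$A(d)\le n-1-\sum_\kappa R_\kappa=n-1-\sum_r\lfloor\sigma_r/m\rfloor .$$
Together with (4.6) this gives (4.5).

Let $d^-$ have $\xi_j=1/m$ and $\eta_l=0$ for all $j,l$. Then $A(d^-)=n-1$.

Define $d^+$ as follows. Put $\eta=q$. For $j\equiv g\pmod m$, $1\le g\le m$, put $\xi_j=1/m$ if $j>L_{g-1}$, and $\xi_j=0$ otherwise. For given $\sigma$ and $g$, the first sum in (4.2) contains at most one index $j\equiv g\pmod m$. If its term is positive, then $\sigma>L_{g-1}$, and $G_g$ contributes nothing to the second sum. Thus each $g$ contributes at most $1/m$ in total, and $d^+$ is a block. Moreover,
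$$B(d^+)=\frac1m\sum_{g=1}^mL_{g-1},\qquad A(d^+)\ge n-1-\sum_{g=1}^m\Big(\frac{L_{g-1}}m+1\Big)=n-1-m-B(d^+).$$

Lemma 4.1 applies with $M=n-1+m$ and $E=2m$. As $n\to\infty$,
$$\frac{B(d^+)}n\to\frac1m\sum_{g=0}^{m-1}\Big(1-\frac1m\Big)^g=1-\Big(1-\frac1m\Big)^m .$$
Letting first $n\to\infty$ and then $\varepsilon\to0$, we obtain (1.7). □

## 5 Proofs of the main results

By [17, Corollary 4.3], each $\{w_t\}\in\mathcal M$ has an overtaking optimal program from $y$. Proposition 3.1 and (1.2) therefore give (1.6) and
$$0\le C_c\le C\le\max\{\lfloor n/2\rfloor,n-m\},\qquad C_c\le\gamma(n). \tag{5.1}$$
If $n=1$, then $C=C_c=0$, as asserted. Assume that $n\ge2$.

*Proof of Theorem 1.1.* If $n\le2m$, then $n-m\le\lfloor n/2\rfloor$, and the result follows from (5.1) and Proposition 4.2.

Let $n>2m$. Since $\sum_sN_s=n$ and $N_s\ge2$, Proposition 4.4 and Lemma 2.3 give $C_c\ge n/2$. This suffices for odd $n$. If $n>3m$, then $N_0\ge4$, so $C_c>n/2$. The remaining case is covered by Proposition 4.5. □

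*Proof of Theorem 1.2.* The upper bounds are contained in (5.1). The lower bounds are Propositions 4.6 and 4.4 with $m=1$. □

*Proof of Theorem 1.3.* By Proposition 4.4 and (2.4),
$$C_c\ge(1-e^{-1})\sum_{s=0}^{m-1}(N_s-1)=(1-e^{-1})(n-m).$$
The other inequalities follow from (5.1) and (2.4). □

*Proof of Corollary 1.4.* If $n\le2m$, then $C=C_c$. Otherwise Theorem 1.3 gives $C\le n-m\le eC_c/(e-1)$. For two species with maturity ages $1$ and $n$, Theorem 1.2 and (2.4) give
$$\frac C{C_c}=\frac{n-1}{\gamma(n)}\to\frac e{e-1}\quad\text{as }n\to\infty .\qquad\square$$

*Proof of Theorem 1.5.* Inequalities (1.6) and (1.7) have already been proved. Let $m/n\to0$. Theorem 1.3 gives $C_c/n\to1-e^{-1}$. If $m\to\infty$, then (1.6), (2.4) and $C\ge C_c$ imply that $C/n\to1-e^{-1}$. Otherwise $m$ is constant along a subsequence, and along it
$$\liminf C/n\ge1-(1-1/m)^m>1-e^{-1}.$$
Theorem 1.5 is proved. □

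**Remark.** The constant $1-e^{-1}$ is familiar from online matching [8], and online allocation with an uncertain horizon is studied in [1]. Those results concern ratios of total benefits when future requests are unknown. Here all the benefits are known in advance and the loss is additive. It arises only because one program has to serve every horizon.
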